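# Exact Risk and Phase Transitions of Joint Likelihood-based Principal Components Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limiting bias, variance, and prediction risk of the joint maximum likelihood estimator in principal components regression when the number of predictors per observation tends to $c\in(0,1)$. The result concerns the global maximizer of a non-convex likelihood, allows any fixed numbers of responses and components, and needs no eigengap. It implies that the responses improve the choice of components. Suppose the principal components are detectable, $c<0.467$, and the coefficients of the selected components are refitted. Then the reciprocal risk is at least the sum of the reciprocal risks of least squares and of the best predictor based on the leading principal components. With one spare component per response, this holds for all $c<1$. The result also shows where the likelihood fails. With strong factors and a spare component, the estimator is consistent below $c\approx0.672$ and inconsistent above. For a single response it then equals the least squares estimator exactly, with probability tending to one.

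## 1 Introduction

Principal components regression (PCR) replaces $p$ predictors by a few linear combinations with large sample variance and regresses the responses on those (Jolliffe, 2002). A long-standing objection is that the responses play no part in choosing the combinations (Cook, 2018). Many methods therefore fit responses and predictors together. Examples are principal covariates regression (de Jong and Kiers, 1992), regression on relevant components (Helland, 1992), supervised probabilistic principal components (Yu et al., 2006), and predictor envelopes (Cook et al., 2013). Ekvall (2020) proposed keeping the PCR model and maximizing its joint normal likelihood. In his simulations this was usually much more accurate than classical PCR, but it was less accurate with $n=50$ observations and $p=40$ predictors.

Existing theory does not reach such settings. It gives consistency when $p/n\to0$, where ordinary least squares (OLS) is also consistent, and limiting distributions for fixed $p$ (Ekvall, 2020, 2022). A method that consults the responses when choosing components gains information, but it can also fit noise. We determine the balance between these effects when $p/n\to c\in(0,1)$.

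Let $Y\in\mathbb R^{n\times r}$ and $X\in\mathbb R^{n\times p}$ have centered rows $Y_i$ and $X_i$. Write $\beta$ for the coefficient in the linear regression of $Y_i$ on $X_i$, $\Sigma$ for the residual covariance, and $\Sigma_X=\operatorname{cov}(X_i)$. The model with $k<p$ components is

$$\beta=U\gamma,\qquad \Sigma_X=\tau(I_p+UDU^{\mathsf T}),\tag{1}$$

where $U\in\mathbb R^{p\times k}$ has orthonormal columns, $D$ is diagonal and non-negative, and $\tau>0$. Let $\mathcal M_k$ be the set of positive definite covariance matrices $\Sigma_Z$ of $(Y_i,X_i)$ that satisfy (1). With $S=[Y,X]^{\mathsf T}[Y,X]/n$, the joint likelihood estimator minimizes

$$\mathcal D_n(\Sigma_Z)=\log|S^{-1}\Sigma_Z|+\operatorname{tr}(S\Sigma_Z^{-1})-(p+r)$$

over $\mathcal M_k$. Hats denote the global minimizer and asterisks denote true values. The standardized error and the risk of an estimator $\tilde\beta$ are

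$$\delta(\tilde\beta)=\Sigma_{X*}^{1/2}(\tilde\beta-\beta_*)\Sigma_*^{-1/2},\qquad \mathcal R(\tilde\beta)=\delta(\tilde\beta)^{\mathsf T}\delta(\tilde\beta).$$

For $r=1$, the risk is the excess squared prediction error at a new observation, in units of the noise variance. We call $\tilde\beta$ consistent if its risk tends to zero in probability.

Our main theorem expresses the limits of the maximized likelihood and of $\mathcal R(\hat\beta)$ through an explicit minimization over one symmetric $r\times r$ matrix. It has two kinds of consequences.

The first is that the selected components are better than the principal components. For one response, under the conditions in the abstract, refitting their $k$ coefficients gives an estimator $\check\beta$ for which, asymptotically,

$$\frac1{\mathcal R(\check\beta)}\ \ge\ \frac1{\mathcal R_{\rm PC}}+\frac1{\mathcal R_{\rm OLS}}.\tag{2}$$

Here $\mathcal R_{\rm PC}$ is the smallest risk attainable with the $k$ leading sample principal components. The inequality holds at every signal strength.

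The second is that $\hat\beta$ itself undergoes phase transitions. It can miss a weak signal altogether, and it can coincide with OLS, so that no regularization takes place.

The closest earlier result is the exact risk of classical PCR, due to Green and Romanov (2025); there the components do not depend on the responses. Tiomoko et al. (2021) compare principal components with a closed-form supervised projection in Gaussian mixtures. For one response, Lecoiu et al. (2026) identify the best spectral shrinkage rule under spiked covariance, and Lu et al. (2026) attain the best such rule adaptively. We do not claim a smaller risk than those rules. Our subject is the reduction that maximum likelihood selects, which to our knowledge has not been analyzed in this regime.

The proof starts by recognizing (1) as the closure of a factor model in which the unique covariance of the responses may be indefinite. This lets us use the profile likelihood of Jöreskog (1967). We then use the Schur complement approach to spiked random matrices (Paul, 2007; Benaych-Georges and Nadakuditi, 2011) and a contour integral for the effect of spikes on spectral sums (cf. Wang et al., 2014). These arguments must be made uniform over data-dependent, indefinite, and unbounded perturbations, because the maximizer can lie at infinity.

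Section 2 contains the limit theorem and its consequences. Section 3 treats computation and the choice of $k$, and Section 4 discusses what remains open. Supporting proofs are collected in Appendix A.

## 2 Asymptotic results

### 2.1 Limiting risk

We begin with a finite-sample reduction. Let $h(t)=t-1-\log t$. Let $\varphi(\nu)=h(1/\nu)$ for $\nu>0$ and $\varphi(\nu)=\infty$ otherwise. For $\tau>0$ and any symmetric $\Psi\in\mathbb R^{r\times r}$, put $\Delta=\operatorname{diag}(\Psi,\tau I_p)$ and solve

$$\Delta w_j=\tau\eta_jSw_j,\qquad w_i^{\mathsf T}Sw_j=\mathbf 1(i=j),\qquad \eta_1\le\dots\le\eta_{p+r}.$$

Set $\sigma_j=\max(\tau\eta_j,1)$ for $j\le k$ and $\sigma_j=\tau\eta_j$ for $j>k$. Define

$$G_n(\Psi,\tau)=\sum_j\varphi(\sigma_j),\qquad \Omega(\Psi,\tau)=\sum_j\sigma_j^{-1}w_jw_j^{\mathsf T}.$$

**Theorem 2.1.** *If $S\succ0$, then $\min_{\mathcal M_k}\mathcal D_n=\inf G_n$. For Lebesgue-almost every such $S$, the minimizer $\hat\Sigma_Z$ is unique, and $\Omega(\Psi,\tau)\to\hat\Sigma_Z^{-1}$ and $\tau\to\hat\tau$ along every minimizing sequence of $G_n$.*

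The asymptotic results use three assumptions. True parameters may depend on $n$, and the true number of components $k_*\ge1$ may differ from $k$.

**Assumption 1.** The pairs $(Y_i,X_i)$ are independent and identically distributed, with mean zero, a Lebesgue density, and covariance matrix in $\mathcal M_{k_*}$. The integers $r$, $k$, and $k_*$ are fixed, and $p/n\to c\in(0,1)$.

**Assumption 2.** The diagonal entries of $D_*$ tend to limits $\infty\ge d_1\ge\dots\ge d_{k_*}\ge0$, and
$$b_n=\{\tau_*(I+D_*)\}^{1/2}\gamma_*\Sigma_*^{-1/2}\to b\in\mathbb R^{k_*\times r}.$$

**Assumption 3.** Let $m=r+k_*$, let $[U_*,U_\perp]$ be orthogonal, and put
$$M_i=\begin{bmatrix}\Sigma_*^{-1/2}(Y_i-\beta_*^{\mathsf T}X_i)\\ \{\tau_*(I+D_*)\}^{-1/2}U_*^{\mathsf T}X_i\end{bmatrix}\in\mathbb R^m,\qquad E_i=\tau_*^{-1/2}U_\perp^{\mathsf T}X_i.$$
Then $\mathbb E\|M_i\|^4$ is bounded and $E_i$ is independent of $M_i$. The entries of $E_i$ are independent draws from a fixed distribution with finite fourth moment.

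Assumption 2 keeps the signal-to-noise ratio $b^{\mathsf T}b$ finite but lets the spiked eigenvalues diverge at any rate. Assumption 3 holds for normal data.

We now describe the limiting problem. Let $\Lambda=\operatorname{diag}\{1/(1+d_j)\}$ and $\Gamma=\Lambda b$. For symmetric $T\in\mathbb R^{r\times r}$, let

$$N(T)=\begin{bmatrix}T&-\Gamma^{\mathsf T}\\-\Gamma&\Lambda\end{bmatrix}.$$

A *system* consists of numbers $-\infty\le\nu_1\le\dots\le\nu_m<\infty$ and an orthonormal basis $e_i=(y_i,u_i)\in\mathbb R^r\times\mathbb R^{k_*}$ such that

$$-\Gamma y_i+\Lambda u_i=\nu_iu_i,\qquad i=1,\dots,m.\tag{3}$$

When $\nu_i=-\infty$, (3) means $u_i=0$. Finite systems are the spectral decompositions of the matrices $N(T)$. The others correspond to $T=-\infty$ on a subspace.

Put $\lambda_\pm=(1\pm\sqrt c)^2$, $\nu_-=1/(1+\sqrt c)$, and $\nu_+=1/(1-\sqrt c)$. For $\nu\in[-\infty,\nu_-]$ define

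$$x=\frac{\nu}{1-\nu}\in[-1,c^{-1/2}],\qquad z=\frac1{1+cx},\qquad \kappa=z^2(1-cx^2),\qquad \vartheta=1+cx^2z.$$

We write $x_j,z_j,\kappa_j,\vartheta_j$ for the values at $\min(\nu_j,\nu_-)$, with $\nu_j=\infty$ for $j>m$. The limiting objective is

$$F=\sum_{i\le\min(k,m)}\psi(\nu_i)+\sum_{k<i\le m}\varphi(\nu_i),\qquad
\psi(\nu)=\begin{cases}2h(1+\sqrt c)-h(1+cx),&\nu<\nu_-,\\ \varphi(\nu),&\nu\ge\nu_-.\end{cases}$$

Call the index $i$ *active* if $i\le k$ and $\nu_i<\nu_-$. Let

$$(\alpha_i,v_i)=\begin{cases}\bigl(\kappa_i+cz_i(1+x_i)^2,\ c\kappa_i\vartheta_i^2\bigr),&i\text{ active},\\ (1/\nu_i,\ 0),&\text{otherwise},\end{cases}$$

and define

$$A=\sum_i\alpha_iy_iy_i^{\mathsf T},\qquad B=-\sum_i\alpha_iu_iy_i^{\mathsf T}A^{-1},\qquad V=A^{-1}\sum_iv_iy_iy_i^{\mathsf T}A^{-1}.$$

**Theorem 2.2.** *Under Assumptions 1–3, there are random variables $a_n$, not depending on $k$, such that in probability*
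$$\min_{\mathcal M_k}\mathcal D_n-a_n\to\min F-k\,h(\lambda_+).$$
*Suppose at most $k$ of the $d_j$ are infinite. Then $\min F$ is finite and $\hat\tau/\tau_*\to1$ in probability. Moreover, with $\hat\delta=\delta(\hat\beta)$, the distance from*
$$\Bigl(\Sigma_*^{-1/2}\hat\Sigma\Sigma_*^{-1/2},\ \ U_*^{\mathsf T}\hat\delta,\ \ \hat\delta^{\mathsf T}U_\perp U_\perp^{\mathsf T}\hat\delta\Bigr)$$
*to the set of triples $(A^{-1},B,V)$ of systems minimizing $F$ tends to zero in probability. In particular, $\mathcal R(\hat\beta)\to B^{\mathsf T}B+V$ if that matrix is the same for all minimizers.*

The proof uses three lemmas, for which we first standardize. By equivariance we may take $\Sigma_*=I$, $\tau_*=1$, and $[U_*,U_\perp]=I$. Let $\Lambda_n=(I+D_*)^{-1}$ and $\Gamma_n=\Lambda_nb_n$, and let $N_n(T)$ be $N(T)$ with these in place of $\Lambda$ and $\Gamma$. Let $M$ and $E$ have rows $M_i$ and $E_i$. With

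$$K=\begin{bmatrix}I_r&0\\-\beta_*&\Sigma_{X*}^{-1/2}\end{bmatrix},\qquad T=\Psi/\tau+\gamma_*^{\mathsf T}\gamma_*,$$

we have $[Y,X]K=[M,E]$ and $K^{\mathsf T}\Delta K=\tau\operatorname{diag}\{N_n(T),I\}$.

From now on we use $T$ in place of $\Psi$, write $\tilde S=K^{\mathsf T}SK$ and $\tilde\Omega=K^{-1}\Omega K^{-\mathsf T}$, and let $w_j$ stand for $K^{-1}w_j$. Subscripts $M$ and $E$ select the first $m$ and the last $p'=p-k_*$ coordinates. Subscripts $Y$ and $X$ select the first $r$ and the last $p$.

Let $H=E^{\mathsf T}E/n$. In probability, its spectral distribution tends to the Marchenko–Pastur law with ratio $c$, and its extreme eigenvalues tend to $\lambda_\pm$ (Bai and Yin, 1993; Bai and Silverstein, 2010). Let $\mu$ be $c$ times that law plus mass $1-c$ at zero. For continuous $f$,

$$n^{-1}M^{\mathsf T}f(EE^{\mathsf T}/n)M\to\Bigl(\int f\,d\mu\Bigr)I_m\tag{4}$$

in probability. Indeed, given $E$, the left side has mean $n^{-1}\operatorname{tr}f(EE^{\mathsf T}/n)I_m$, and its entries have variance $O_P(1/n)$.

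Every subsequence has a further subsequence along which all these limits hold almost surely. It therefore suffices to argue for a fixed sequence of data sets that satisfies them, and limits in the proofs are meant in that sense. Both $\tilde S$ and $\tilde S^{-1}$ are then bounded, since (4) gives $(\tilde S^{-1})_{MM}\to I/(1-c)$.

Let $\eta_1^0\le\dots\le\eta_{p'}^0$ be the eigenvalues of $H^{-1}$, let $\bar\tau=\operatorname{tr}H/p'\to1$, and set
$$a_n=\sum_j\varphi(\bar\tau\eta_j^0)-m\log(1-c).$$
We say that $(T_n,\tau_n)$ *converges to a system* if $\tau_n\to1$, a spectral decomposition of $N_n(T_n)$ converges to that system, and the system has $F<\infty$.

**Lemma 2.3.** *If $G_n(T_n,\tau_n)-a_n$ is bounded above, then a subsequence of $(T_n,\tau_n)$ converges to a system.*

**Lemma 2.4.** *If $(T_n,\tau_n)$ converges to a system, then*
$$G_n(T_n,\tau_n)-a_n-p'\varphi(\tau_n/\bar\tau)\to F-k\,h(\lambda_+).$$

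**Lemma 2.5.** *If $(T_n,\tau_n)$ converges to a system, then $\tilde\Omega(T_n,\tau_n)$ has bounded inverse. Along a subsequence, after a change of basis among the $e_i$ with equal $\nu_i$, there are orthonormal $\xi_1,\dots,\xi_k\in\mathbb R^{p'}$ such that, in spectral norm,*

$$\tilde\Omega(T_n,\tau_n)=\begin{bmatrix}\sum_i\alpha_ie_ie_i^{\mathsf T}&-\sum_{j\text{ active}}\sqrt{v_j}\,e_j\xi_j^{\mathsf T}\\[2pt] -\sum_{j\text{ active}}\sqrt{v_j}\,\xi_je_j^{\mathsf T}&I-\sum_{j\le k}c\vartheta_jx_jz_j\,\xi_j\xi_j^{\mathsf T}\end{bmatrix}+o(1).\tag{5}$$

*Proof of Theorem 2.2.* Apply Lemma 2.4 with fixed $T$ and $\tau_n=\bar\tau$, and take the infimum over $T$. By Lemma A.1 this gives
$$\limsup\,(\min\mathcal D_n-a_n)\le\min F-kh(\lambda_+).$$
The matrix $N(I+b^{\mathsf T}\Lambda b)$ is positive semi-definite, and its nullity is the number of infinite $d_j$. So $\min F<\infty$ under the stated condition.

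Write $\tilde\Omega_n=K^{-1}\hat\Sigma_Z^{-1}K^{-\mathsf T}$. By Theorem 2.1 we can choose $(T_n,\tau_n)$ so that $G_n(T_n,\tau_n)$, $\tau_n$, and $\tilde\Omega(T_n,\tau_n)$ are within $1/n$ of $\min\mathcal D_n$, $\hat\tau$, and $\tilde\Omega_n$. Take any subsequence on which $\min\mathcal D_n-a_n$ is bounded above. Lemma 2.3 gives a further subsequence converging to a system. Since $\varphi\ge0$, Lemma 2.4 shows that the lower limit of $\min\mathcal D_n-a_n$ along it is at least $F-kh(\lambda_+)$. This proves the first claim, and it shows that the limit system minimizes $F$.

Finally, the regression of the first $r$ coordinates on the others gives
$$\hat\Sigma=(\tilde\Omega_n)_{YY}^{-1},\qquad \hat\delta=-(\tilde\Omega_n)_{XY}(\tilde\Omega_n)_{YY}^{-1}.$$
Substituting (5) yields $(A^{-1},B,V)$ along a further subsequence. The original subsequence was arbitrary, so the theorem follows. $\square$

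The minimizer is not always unique; ties occur at the transitions in Section 2.3. None of the later results assumes uniqueness, and for one response ties are exceptional.

**Proposition 2.6.** *Let $r=1$. For each $c$, $k$, and $k_*$, and Lebesgue-almost every $(b,d_1,\dots,d_{k_*})$, the minimizing system is unique up to the signs of the $e_i$. Hence $\mathcal R(\hat\beta)$ has a deterministic limit.*

### 2.2 Comparison with classical estimators

To assess the selected components, fit the model to the first $n-n'$ observations, where $n'\to\infty$ and $n'/n\to0$. Regress $Y_i$ on $\hat U^{\mathsf T}X_i$ in the remaining $n'$ observations to get $\check\gamma$, and put $\check\beta=\hat U\check\gamma$.

Let $b_j^{\mathsf T}$ be the rows of $b$ and put $P=\sum_jd_j^{-2}b_jb_j^{\mathsf T}$. Let $c_1\approx0.4676$ be the unique root in $(0,1)$ of $\sqrt c+c+\log(1-c)$.

**Theorem 2.7.** *Suppose Assumptions 1–3 hold, $k\ge k_*$, and $0<d_j<\infty$ for all $j$.*

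1. *In probability, $\mathcal R(\hat\beta_{\rm OLS})\to c(1-c)^{-1}I$.*
2. *Among coefficient matrices with columns in the span of the $k$ leading eigenvectors of $X^{\mathsf T}X$, the smallest risk tends in probability to $\sum_j\min(c/d_j^2,1)b_jb_j^{\mathsf T}$.*
3. *If $c<c_1$ or $k\ge k_*+r$, then*
$$\mathcal R(\check\beta)\preceq cP\{I+(1-c)P\}^{-1}+o_P(1).$$

Suppose every $d_j$ is at least $\sqrt c$, the detection threshold of Baik et al. (2005). Then the limit in part 2 is $cP$, and the bound in part 3 is the parallel sum of the limits in parts 1 and 2. For $r=1$ this is (2). Classical PCR is among the estimators in part 2, so $\check\beta$ strictly improves on both classical PCR and OLS, in trace, whenever $b\ne0$.

As an example, take $r=1$, $c=1/3$, $d_j=3$, $\tau_*=1$, $\Sigma_*=2$, and $\|\beta_*\|=2$, which resembles the baseline simulation in Ekvall (2020). The limiting risks are $1/2$ for OLS, at least $8/27$ for classical PCR, and at most $8/43$ for $\check\beta$.

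For small $c$, the same gain is obtained without refitting.

**Proposition 2.8.** *Fix $b$ and $d_j\in(0,\infty)$, and let $k=k_*$. As $c\to0$, every minimizing system satisfies*
$$B^{\mathsf T}B+V=cP(I+P)^{-1}+o(c).$$

### 2.3 Phase transitions

Let $\lambda_j=(1+d_j)(1+c/d_j)$ if $j\le k_*$ and $d_j>\sqrt c$, and let $\lambda_j=\lambda_+$ otherwise. These are the limits of the leading eigenvalues of $X^{\mathsf T}X/(n\tau_*)$. We set $h(\infty)=\infty$.

The first part of the next theorem assumes $\Gamma=0$, meaning that all the signal lies in components with diverging variance. This includes $\beta_*=0$ and the strong factors for which classical PCR is usually justified (Stock and Watson, 2002).

**Theorem 2.9.** *Suppose Assumptions 1–3 hold and at most $k$ of the $d_j$ are infinite.*

1. *Suppose $\Gamma=0$ and $h(\lambda_j)\ne-\log(1-c)$ for $j\le k$. Let*
$$q=\min\bigl[r,\ \#\{j\le k:h(\lambda_j)<-\log(1-c)\}\bigr].$$
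*Then $q$ eigenvalues of $\mathcal R(\hat\beta)$ tend in probability to $c/(1-c)$, and the others tend to zero. If $q=r$, then $\mathsf P(\hat\beta=\hat\beta_{\rm OLS})\to1$.*

2. *If $d_1<\infty$ and $k\ge r$, there is a $c_0=c_0(b,\Lambda)<1$ such that $\mathsf P(\hat\beta=\hat\beta_{\rm OLS})\to1$ whenever $c>c_0$.*

3. *If*
$$\sum_jh(1+d_j)+\log|I+b^{\mathsf T}b|<\min\{h(1+\sqrt c),\ h(\lambda_+)+\log(1-c)\},$$
*then $\Sigma_{X*}^{1/2}\hat\beta\Sigma_*^{-1/2}\to0$ in probability, even if $b\ne0$.*

Part 1 describes a competition. Spending a component on the $j$th sample eigenvector lowers $\mathcal D_n$ by $h(\lambda_j)$. Spending it on a least squares direction, which here fits only noise, lowers $\mathcal D_n$ by $-\log(1-c)$. The proof shows that no compromise between the two does better.

Let $c_2\approx0.6716$ be the unique root in $(0,1)$ of $h(\lambda_+)+\log(1-c)$, that is, the solution of

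$$2\sqrt c+c=\log\frac{1+\sqrt c}{1-\sqrt c}.$$

Since $\lambda_k=\lambda_+$ when $k>k_*$, part 1 has the following immediate consequence.

**Corollary 2.10.** *Suppose Assumptions 1–3 hold, $\Gamma=0$, and $k>k_*$. Then $\hat\beta$ is consistent if $c<c_2$ and inconsistent if $c>c_2$. In the latter case, if $k\ge k_*+r$, it equals $\hat\beta_{\rm OLS}$ with probability tending to one.*

With one response, the risk thus jumps from zero to about $2.04$ at $c_2$, however strong the factors are. For predictor envelopes the corresponding threshold is zero.

**Proposition 2.11.** *Under the conditions of Corollary 2.10, the maximum likelihood predictor envelope estimator of dimension $k$ is inconsistent for every $c\in(0,1)$.*

## 3 Implementation

### 3.1 Maximizing the likelihood

Theorem 2.1 replaces a search over about $pk$ variables by one over $r(r+1)/2+1$ variables. For invertible $\Psi$, the numbers $1/(\tau\eta_j)$ are the non-zero eigenvalues of

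$$n^{-1}\bigl(XX^{\mathsf T}/\tau+Y\Psi^{-1}Y^{\mathsf T}\bigr).$$

The method is therefore a principal components analysis of predictors and responses together, in which the likelihood chooses the weight of the responses. That weight can be negative.

A global search must allow eigenvalues of $\Psi$ to tend to $-\infty$. In the cases where Theorem 2.9 gives $\hat\beta=\hat\beta_{\rm OLS}$, its proof shows that $\hat D$ has rank at most $k-r$. The maximum is then not attained in the full-rank parameterization of Ekvall (2020, Section 3.1). A descent method may also stop at a local optimum, and our theorems say nothing about such points.

### 3.2 Selecting $k$

The model has $kp+O(1)$ parameters (Ekvall, 2020, Proposition 3.1). Up to negligible terms, Akaike's criterion (AIC) adds $2kp/n$ to $\min\mathcal D_n$, and the Bayesian criterion (BIC) adds $kp\log(n)/n$. Let $c_3\approx0.7968$ solve $-\log(1-c)=2c$.

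**Proposition 3.1.** *Suppose Assumptions 1–3 hold and $k$ is selected from $\{0,\dots,\bar k\}$ for a fixed $\bar k\ge m$.*

1. *If $d_1<\infty$, BIC selects $k=0$ with probability tending to one.*
2. *Suppose $\Gamma=0$, $c\ne c_3$, and $h(\lambda_j)\ne2c$ for all $j$. With probability tending to one, AIC selects*
$$k=\#\{j:h(\lambda_j)>2c\}+r\,\mathbf 1(c>c_3).$$
*The resulting estimator is consistent if $c<c_3$. If $c>c_3$, it equals $\hat\beta_{\rm OLS}$ with probability tending to one.*

The condition $h(\lambda_j)>2c$ was found by Bai et al. (2018) for principal components analysis. The constant $c_3$ is known from variable selection in multivariate regression (Fujikoshi et al., 2014). Both govern the joint likelihood.

## 4 Discussion

The case for using the responses to choose components holds when $p$ is proportional to $n$. Under the conditions of Theorem 2.7, the selected components are at least as informative as the principal components and least squares combined, in the sense of (2).

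Using the same likelihood to fit their coefficients is less safe. The setting in which the method did poorly in Ekvall (2020) has $p/n=0.8$, above both $c_2$ and $c_3$. This suggests an explanation, although a limit theorem cannot settle what happens at $n=50$.

Some questions remain open. We prove dominance at general $c$ only after refitting; for $\hat\beta$ itself we give the exact risk and prove dominance for small $c$. We do not know whether the limiting risk of $\hat\beta$ can exceed that of OLS when $k\ge k_*$. The limit theory also keeps $k$ and $r$ fixed and requires the predictors' covariance to be spiked. Theorem 2.1 needs neither restriction and is a natural starting point for removing them.

## A Proofs

Throughout, $C$ is a positive constant that may change between lines. For $\nu\le\nu_-$, put $\eta(\nu)=\nu z$. Direct calculation gives

$$\frac1{\eta(\nu)}=\frac1\nu+\frac c{1-\nu},\qquad \eta'(\nu)=\kappa,\qquad \eta(\nu_-)=\frac1{\lambda_+},\qquad (1+x)\{1-\eta(\nu)\}=\vartheta.$$

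Let $\bar\varphi(t)=\log|t|+1/t-1$. Since $h(\lambda_+)=c+2h(1+\sqrt c)$, finite non-zero $\nu\le\nu_-$ satisfy

$$\bar\varphi(\nu)-\bar\varphi\{\eta(\nu)\}=-c-h(1+cx)=\psi(\nu)-h(\lambda_+).\tag{6}$$

In particular, $\varphi-\psi$ is non-negative and non-increasing.

The derivative of $\psi$ is $-c^2xz(1+x)^2$ below $\nu_-$ and $(\nu-1)/\nu^2$ above, and these agree at $\nu_-$. Thus $\psi$ is continuously differentiable and Lipschitz on $\mathbb R$. It is strictly increasing on $[-\infty,0]$ and $[1,\infty)$, and strictly decreasing on $[0,1]$. Also,

$$\psi(-\infty)=h(\lambda_+)+\log(1-c)=\psi(0)-h(1-c),\qquad \psi(\nu_-)=h(1+\sqrt c),\qquad \psi(1)=0.$$

Finally,

$$(\nu-1)\psi'(\nu)\le c\qquad(\nu\le1),\tag{7}$$

because the left side equals $c(cx+cx^2)/(1+cx)$ below $\nu_-$ and $(1/\nu-1)^2$ above.

*Proof of Theorem 2.1.* Consider the positive definite matrices $\Delta+LL^{\mathsf T}$, where $L$ has $k$ columns and blocks $L_Y$ and $L_X$. Each belongs to $\mathcal M_k$: take $U$ to consist of left singular vectors of $L_X$. Conversely, a member of $\mathcal M_k$ with $D\succ0$ has this form. Take $L_X=U(\tau D)^{1/2}$, solve $\Sigma_{XY}=L_XL_Y^{\mathsf T}$, and put $\Psi=\Sigma_Y-L_YL_Y^{\mathsf T}$. These matrices are therefore dense in $\mathcal M_k$.

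Fix $\Delta$. By Weyl's inequalities, the $j$th smallest eigenvalue of $S^{-1}(\Delta+LL^{\mathsf T})$ lies in $[\tau\eta_j,\tau\eta_{j+k}]$, with $\eta_j=\infty$ for $j>p+r$. The function $\varphi$ decreases up to $1$ and increases afterwards. Hence

$$\mathcal D_n(\Delta+LL^{\mathsf T})\ge\sum_{j>k}\varphi(\tau\eta_j\wedge1)+\sum_j\varphi(\tau\eta_j\vee1)=G_n(\Psi,\tau).\tag{8}$$

When the bound is finite, it is attained by $LL^{\mathsf T}=\sum_{j\le k}(\sigma_j-\tau\eta_j)Sw_jw_j^{\mathsf T}S$. For this choice $(\Delta+LL^{\mathsf T})^{-1}=\Omega(\Psi,\tau)$.

Sublevel sets of $\mathcal D_n$ are compact. The set $\mathcal M_k$ is closed in the positive definite cone, since $U$ ranges over a compact set. So the minimum is attained and equals $\inf G_n$.

The function $S\mapsto\min_{\mathcal M_k}\{\log|\Sigma_Z|+\operatorname{tr}(S\Sigma_Z^{-1})\}$ is concave, and every minimizing $\Sigma_Z^{-1}$ is a supergradient. Concave functions are differentiable almost everywhere, which gives uniqueness. Minimizing sequences then converge by compactness. So does $\tau$, which is the smallest eigenvalue of $\Sigma_X$. $\square$

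**Lemma A.1.** *A sequence of systems for parameters $(\Gamma_n,\Lambda_n)\to(\Gamma,\Lambda)$, with $\nu_m$ bounded, has a subsequence converging to a system for $(\Gamma,\Lambda)$.*

*Given a system, let $\Pi=\sum_{\nu_i=-\infty}y_iy_i^{\mathsf T}$. Its finite part is a spectral decomposition of the compression of some $N(T)$ to $\ker\Pi\times\mathbb R^{k_*}$, and the $\nu_i$ are the limits of the eigenvalues of $N(T-t\Pi)$ as $t\to\infty$. Consequently $F$ attains its minimum, which equals its infimum over finite systems.*

*Proof.* The left side of (3) is bounded, so $\nu_i\to-\infty$ forces $u_i\to0$. Hence (3) passes to limits.

For the second claim, (3) shows that $\sum_{\nu_i>-\infty}\nu_ie_ie_i^{\mathsf T}$ has lower block row $[-\Gamma(I-\Pi),\Lambda]$. Let $T$ be its upper left block. As $t\to\infty$, $\operatorname{rank}\Pi$ eigenvalues of $N(T-t\Pi)$ tend to $-\infty$, and by a Schur complement the rest tend to those of the compression. The last claim follows because $F$ is continuous into $(-\infty,\infty]$ and tends to infinity with $\nu_m$. $\square$

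The next lemma contains the random matrix calculations. Define

$$g(\zeta)=\int\frac{\zeta}{1-\zeta t}\,d\mu(t),\qquad \zeta\in\mathbb C\setminus[1/\lambda_+,1/\lambda_-].$$

This function preserves the upper half-plane, and $g(\zeta)\sim(1-c)\zeta$ at infinity. The Marchenko–Pastur equation reads $1/\zeta=1/g+c/(1-g)$ (Bai and Silverstein, 2010). In particular, $g$ maps $(-\infty,1/\lambda_+)$ increasingly onto $(-\infty,\nu_-)$, with inverse $\eta(\cdot)$.

**Lemma A.2.** *Suppose a spectral decomposition of $N_n=N_n(T_n)$ converges to a system, and let $a=\#\{i:\nu_i<\nu_-\}$. Put $s_j=(\tilde Sw_j-w_j)_E$. Then $\eta_j\to\eta\{\min(\nu_j,\nu_-)\}$ for each fixed $j$.*

*Along a subsequence, after a change of basis among the $e_i$ with equal $\nu_i$, there are orthonormal $\xi_j$, $j\le k+m$, such that*

$$w_{jM}=\sqrt{\kappa_j}\,e_j+o(1),\qquad w_{jE}=\sqrt c\,x_jz_j\xi_j+o(1),\qquad s_j=\sqrt c\,\vartheta_j\xi_j+o(1).\tag{9}$$

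*Here $\sqrt{\kappa_j}\,e_j=0$ for $j>a$. Moreover,*

$$\sum_{j>a}\eta_j^{-1}w_{jM}w_{jM}^{\mathsf T}\to\sum_{i\le a}cz_i(1+x_i)^2e_ie_i^{\mathsf T}+\sum_{a<i\le m}\nu_i^{-1}e_ie_i^{\mathsf T}.\tag{10}$$

*Proof.* The Schur complement of $I-\zeta H$ in $\operatorname{diag}(N_n,I)-\zeta\tilde S$ is $N_n-\Phi_n(\zeta)$, where
$$\Phi_n(\zeta)=n^{-1}\zeta M^{\mathsf T}(I-\zeta EE^{\mathsf T}/n)^{-1}M.$$
By (4) and Vitali's theorem, $\Phi_n\to gI$ locally uniformly. Hence

$$\sum_j\frac{w_{jM}w_{jM}^{\mathsf T}}{\eta_j-\zeta}=\{N_n-\Phi_n(\zeta)\}^{-1}\to\sum_i\frac{e_ie_i^{\mathsf T}}{\nu_i-g(\zeta)},\tag{11}$$

locally uniformly where $g(\zeta)$ differs from every $\nu_i$. This holds even if $N_n$ is unbounded, since $\{N_n-g(\zeta)I\}^{-1}$ stays bounded.

*Eigenvalues.* For real $\zeta<1/\lambda_+$, the matrix $I-\zeta H$ is eventually positive definite. The number of $\eta_j$ below $\zeta$ then equals the number of negative eigenvalues of $N_n-\Phi_n(\zeta)$. This tends to $\#\{i:\nu_i<g(\zeta)\}$ if no $\nu_i$ equals $g(\zeta)$. Also, Cauchy interlacing gives

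$$\eta_j\le\eta_j^0\le\eta_{j+m},\tag{12}$$

and $\eta_j^0\to1/\lambda_+$ for fixed $j$. The first claim follows.

*The $M$-blocks.* For finite $\nu$, the function $1/(\nu-g)$ is the Stieltjes transform of a measure $\rho_\nu$ with mass $1/(1-c)$. Let $\rho_{-\infty}$ put that mass at $-\infty$. The matrix measures with mass $w_{jM}w_{jM}^{\mathsf T}$ at $\eta_j$ live on a fixed interval $[-\infty,C]$. Their total mass is $(\tilde S^{-1})_{MM}\to I/(1-c)$. By (11), they converge weakly to $\sum_ie_ie_i^{\mathsf T}\rho_{\nu_i}$.

For finite $\nu$, the mass of $\rho_\nu$ at $\zeta_0\le1/\lambda_+$ is $\lim_{\zeta\uparrow\zeta_0}(\zeta_0-\zeta)/\{\nu-g(\zeta)\}$. So on $[-\infty,1/\lambda_+]$, the measure $\rho_\nu$ is an atom of size $\eta'(\nu)=\kappa$ at $\eta(\nu)$ if $\nu<\nu_-$, and is zero otherwise. This description also holds for $\nu=-\infty$.

It follows that $w_{jM}\to0$ for fixed $j>a$. For each group of equal $\nu_j<\nu_-$, the sum of $w_{jM}w_{jM}^{\mathsf T}$ over the group tends to $\kappa$ times a projection whose rank is the size of the group. Subsequential limits of these vectors are therefore orthogonal with length $\sqrt\kappa$. This is the first part of (9).

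To get (10), integrate $1/t$ over $[1/\lambda_+,\infty)$ against $\rho_\nu$. For $\nu\ne0$, the transform at $\zeta=0$ is $1/\nu$. So the integral is $1/\nu$ if $\nu\ge\nu_-$, and it is
$$1/\nu-\kappa/\eta(\nu)=cz(1+x)^2\tag{13}$$
for finite non-zero $\nu<\nu_-$. The right side of (13) gives the integral also at $\nu=0$, by weak continuity of $\rho_\nu$, and at $\nu=-\infty$, where it vanishes.

*The $E$-blocks.* The eigenvalue equation gives $w_{jE}=\eta_j(\tilde Sw_j)_E$. For $j\le a$, therefore,

$$s_j=(1-\eta_j)(I-\eta_jH)^{-1}\tilde S_{EM}w_{jM},\qquad w_{jE}=\frac{\eta_j}{1-\eta_j}s_j.\tag{14}$$

The functions $t\mapsto(1-\eta_j)/(1-\eta_jt)$ converge uniformly near $[\lambda_-,\lambda_+]$, also when $\eta_j\to-\infty$. So (4) shows that these $s_j$ are asymptotically orthogonal. At $\zeta=\eta(\nu)$ we have $g(\zeta)/\zeta=1+cx$, and differentiating in $\zeta$ gives
$$\int\frac{t}{(1-\zeta t)^2}\,d\mu(t)=\frac{c(1+x)^2}{\kappa}.$$
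Thus $\|s_j\|^2\to c\vartheta_j^2$ and $\eta_j/(1-\eta_j)\to x_jz_j/\vartheta_j$. The case $\nu_j=-\infty$ follows by continuity. Take $\xi_j=s_j/\|s_j\|$.

For fixed $j>a$, we have $(\eta_j^{-1}I-H)w_{jE}=\tilde S_{EM}w_{jM}\to0$. Hence $f(H)w_{jE}-f(\lambda_+)w_{jE}\to0$ for continuous $f$. If $f(\lambda_+)=1$, then (4) gives
$$\limsup\|\tilde S_{ME}w_{jE}\|^2\le C\int tf(t)^2\,d\mu(t),$$
and the right side can be made arbitrarily small. So $\tilde S_{ME}w_{jE}\to0$, and (14) gives $s_i^{\mathsf T}w_{jE}\to0$ for $i\le a$.

Since the $w_j$ are $\tilde S$-orthonormal, the vectors $\xi_j=\sqrt{\lambda_+}\,w_{jE}$, $j>a$, are asymptotically orthonormal. Also $s_j=(\lambda_+-1)w_{jE}+o(1)$. This is (9) at $x_j=c^{-1/2}$. Orthonormalizing changes the $\xi_j$ by $o(1)$. $\square$

*Proof of Lemma 2.3.* For every $\tau$,

$$\sum_j\varphi(\tau\eta_j^0)=\sum_j\varphi(\bar\tau\eta_j^0)+p'\varphi(\tau/\bar\tau),\tag{15}$$

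and $\max_j\varphi(\tau\eta_j^0)\le C\{1+\varphi(\tau/\bar\tau)\}$. In (8), keep the first term of the first sum and the last term of the second, and bound the others from below using (12). At most $k+2$ terms of (15) are lost, so

$$G_n(T,\tau)-a_n\ge(p'-C)\varphi(\tau/\bar\tau)+\varphi(\tau\eta_{k+1}\wedge1)+\varphi(\tau\eta_{p+r}\vee1)-C.$$

Thus $\tau_n\to1$, $\eta_{k+1}\ge1/C$, and $\eta_{p+r}\le C$. The last bound gives $N_n(T_n)\preceq C\tilde S_{MM}$, so Lemma A.1 provides a limit system. If $k<m$, Lemma A.2 gives $\nu_{k+1}>0$. Hence $F<\infty$. $\square$

*Proof of Lemma 2.4.* By (12), $\sigma_j=1$ for $j\le k$ and large $n$. Take the logarithmic derivative of
$$|\tilde S|\prod_j(\eta_j-\zeta)=|I-\zeta H|\,|N_n-\Phi_n(\zeta)|.$$
This shows, with the same uniformity as in (11), that

$$\sum_j\frac1{\eta_j-\zeta}-\sum_j\frac1{\eta_j^0-\zeta}\to\sum_i\frac{g'(\zeta)}{\nu_i-g(\zeta)}.$$

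Choose $0<\zeta_1<\lim\eta_{k+1}$ with $g(\zeta_1)\ne\nu_i$ for all $i$, and $\zeta_2>1/\lambda_-$ with $g(\zeta_2)>\nu_m$. Both $I-\zeta_2H$ and $N_n-\Phi_n(\zeta_2)$ are eventually negative definite, so $\eta_{p+r}<\zeta_2$.

Multiply the last display by $\varphi(\tau_n\zeta)$, integrate around the circle with diameter $[\zeta_1,\zeta_2]$, and subtract the contributions of enclosed $\eta_j$ with $j\le k$. We find that

$$\sum_{j>k}\varphi(\tau_n\eta_j)-\sum_j\varphi(\tau_n\eta_j^0)\to L(\nu),$$

where $L$ depends only on $\nu=(\nu_1,\dots,\nu_m)$. The same circle works for nearby $\nu$, so $L$ is continuous, including at points with infinite coordinates.

It remains to identify $L$. By continuity we may assume that all $\nu_i$ are finite and non-zero, and we may take $\tau_n=1$. Then

$$\sum_j\eta_j^{-1}=\operatorname{tr}(N_n^{-1}\tilde S_{MM})+\operatorname{tr}H,\qquad \prod_j\eta_j=|N_n|\,|(\tilde S^{-1})_{MM}|\prod_j\eta_j^0.$$

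Consequently
$$\sum_j\bar\varphi(\eta_j)-\sum_j\varphi(\eta_j^0)\to\sum_i\bar\varphi(\nu_i)-m\log(1-c).$$
Subtract the first $k$ terms, using Lemma A.2 and (6). This gives $L=F-kh(\lambda_+)-m\log(1-c)$, and (15) completes the proof. $\square$

*Proof of Lemma 2.5.* The $\sigma_j$ are bounded away from zero and infinity, so $\tilde\Omega$ and its inverse are bounded. Up to $o(1)$,
$$\tilde\Omega=\sum_{j\le k}w_jw_j^{\mathsf T}+\sum_{j>k}\eta_j^{-1}w_jw_j^{\mathsf T}.$$
The upper left block of (5) follows from (9), (10), and (13). Since $w_{jE}=\eta_j(\tilde Sw_j)_E$ and $\sum_j\tilde Sw_jw_j^{\mathsf T}=I$, the last $p'$ rows equal $[0,I]-\sum_{j\le k}s_jw_j^{\mathsf T}$. Now apply (9). $\square$

*Proof of Proposition 2.6.* Let $\Lambda$ range over all symmetric matrices with $0\prec\Lambda\prec I$. By Weyl's inequalities, $\min F$ is locally Lipschitz in $(\Gamma,\Lambda)$. Almost every $(\Gamma,\Lambda)$ therefore has the following properties: $\min F$ is differentiable there, $\Lambda$ has simple eigenvalues, no eigenvector of $\Lambda$ is orthogonal to $\Gamma$, and $\Gamma\Gamma^{\mathsf T}\ne\Lambda-\Lambda^2$. Each $N(T)$ then has simple eigenvalues, and all $y_i\ne0$.

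Suppose there are two minimizers $T'<T$, where possibly $T'=-\infty$. As a function of the matrix $N$, the objective has gradient $Q=\sum_if_i'(\nu_i)e_ie_i^{\mathsf T}$ at $N(T)$, with each $f_i\in\{\psi,\varphi\}$. Stationarity gives $Q_{11}=0$. The other entries of $Q$ are determined by the gradient of $\min F$, because $F$ at fixed $T$ touches $\min F$ from above.

If $T'=-\infty$, then $F$ at $T'$ does not depend on $\Gamma$, so the first column of $Q$ vanishes. If $T'$ is finite, $Q$ is also the gradient at $N(T')$. It then commutes with $N(T)-N(T')$, and again its first column vanishes.

In both cases $f_i'(\nu_i)y_i=0$ for all $i$, so every $\nu_i$ is $0$ or $1$. Then $N(T)^2=N(T)$, which gives the excluded equality $\Gamma\Gamma^{\mathsf T}+\Lambda^2=\Lambda$. Non-uniqueness is invariant under orthogonal changes of basis in $\mathbb R^{k_*}$, so it is also confined to a null set when $\Lambda$ is diagonal. $\square$

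Theorem 2.7 rests on the following property of the minimizers.

**Lemma A.3.** *Suppose $k\ge m$, or $k\ge k_*$ and $c<c_1$. In a minimizing system, every inactive index has $\nu_-\le\nu_i\le\nu_+$.*

*Proof.* We use the representation $F=\sum_i\psi(\nu_i)+\sum_{i>k}(\varphi-\psi)(\nu_i)$.

The lower bound is immediate if $k\ge m$. Otherwise, consider any $N(T)$ with more than $k_*$ eigenvalues below $\nu_-$. At most $r-1$ eigenvalues are at least $\nu_-$, so some unit $y\in\mathbb R^r$ is orthogonal to all their $y_i$.

Replace $T$ by $T+tyy^{\mathsf T}$ with $t\ge0$. Those eigenpairs are unchanged. The other eigenvalues increase, and by interlacing they sweep out non-overlapping intervals. Stop when the largest of them reaches $1$. The intervals then lie in $(-\infty,1]$ and cover $[\nu_-,1]$. The change in $\sum_i\psi(\nu_i)$ is the integral of $\psi'$ over them, which is at most

$$\psi(0)-\psi(-\infty)-\psi(\nu_-)=-\{\sqrt c+c+\log(1-c)\}.$$

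This is negative for $c<c_1$, and the second sum in $F$ does not increase. So $F$ at $N(T)$ exceeds $\min F$ by a fixed positive amount. By Lemma A.1 the same holds for infinite systems with more than $k_*$ values below $\nu_-$. The lower bound follows.

For the upper bound, we may pass to the compression in Lemma A.1 and assume the system is finite. If no response coordinates remain, then $\nu_m\le1$. Otherwise, note that $\varphi-\psi$ and its derivative vanish on $[\nu_-,\infty)$. By the lower bound, stationarity in $T$ therefore gives

$$\sum_i\psi'(\nu_i)y_iy_i^{\mathsf T}=0.\tag{16}$$

Suppose $\nu_m>\nu_+$, so that $(\nu_m-1)\psi'(\nu_m)>c'>c$ for some $c'$. By (7), we can choose $s>1$ so close to $1$ that no eigenvalue lies in $(1,s]$ and
$$\psi'(\nu_i)\ge\frac{c'}{\nu_i-s}\qquad\text{if }\nu_i\le1\text{ or }i=m.$$

Let $l\ge1$ be the number of eigenvalues above $s$. The matrix $\sum_iy_iy_i^{\mathsf T}/(\nu_i-s)$ is the inverse of the Schur complement of $\Lambda-sI\prec0$ in $N(T)-sI$. It therefore has $l$ positive eigenvalues. Choose $y\ne0$ in their eigenspace, orthogonal to the $l-1$ vectors $y_i$ with $\nu_i>s$ and $i\ne m$. Then (16) gives the contradiction

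$$0=\sum_i\psi'(\nu_i)(y^{\mathsf T}y_i)^2\ge c'\sum_i\frac{(y^{\mathsf T}y_i)^2}{\nu_i-s}>0.\qquad\square$$

*Proof of Theorem 2.7.* For part 1, $\delta(\hat\beta_{\rm OLS})=-(\tilde S^{-1})_{XY}(\tilde S^{-1})_{YY}^{-1}$. We have $(\tilde S^{-1})_{MM}\to I/(1-c)$ and $(\tilde S^{-1})_{EM}=-H^{-1}\tilde S_{EM}(\tilde S^{-1})_{MM}$. By (4), the risk tends to $\int_{t>0}t^{-1}d\mu\cdot I=c(1-c)^{-1}I$.

For part 2, apply Lemma A.2 to the predictors alone, that is, with $r=0$ and $N_n=\Lambda_n$. Then $w_j$ is proportional to $\Sigma_{X*}^{1/2}$ times the $j$th sample eigenvector. By (9), the vectors $w_j/z_j$ are asymptotically orthonormal, with $M$-blocks $(1-cx_j^2)^{1/2}e_j+o(1)$. Projecting $\Sigma_{X*}^{1/2}\beta_*=[b_n^{\mathsf T},0]^{\mathsf T}$ onto their span leaves the stated residual, because $cx_j^2=\min(c/d_j^2,1)$.

For part 3, let $\hat{\mathcal U}$ be the column space of $\hat U$. Given $\hat U$, the refit has $k$ regressors. After standardization, they and the responses have bounded fourth moments. By Chebyshev's inequality, $\mathcal R(\check\beta)$ is within $o_P(1)$ of the smallest risk attainable in $\hat{\mathcal U}$. It suffices to bound that risk along a subsequence on which $\tilde\Omega_n$ satisfies (5) for a minimizing system.

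Define
$$t_i=\Gamma y_i+(I-\Lambda)u_i,\qquad t_i'=-\Gamma y_i+\Lambda u_i.$$
For active $i$, (3) gives $t_i'=x_it_i$ and $u_i=(1+x_i)t_i$, also when $\nu_i=-\infty$.

By (1), the columns of $[0,I_p](I-\hat\tau\hat\Sigma_Z^{-1})$ lie in $\hat{\mathcal U}$. Multiplying by $\Sigma_{X*}^{-1/2}$ on the left and $K^{-\mathsf T}$ on the right, we see that the columns of

$$[0,I_p]-\hat\tau\begin{bmatrix}-\Gamma_n&\Lambda_n&0\\0&0&I\end{bmatrix}\tilde\Omega_n$$

lie in $\Sigma_{X*}^{-1/2}\hat{\mathcal U}$. Apply this matrix to $(e_j,0)$ for active $j$. By (5), the result is
$$\bigl((1+x_j-\alpha_jx_j)t_j,\ \sqrt{v_j}\,\xi_j\bigr)+o(1),$$
and direct calculation gives $1+x_j-\alpha_jx_j=\vartheta_jz_j(1-cx_j^2)$. Multiply by $\Sigma_{X*}$ and divide by $\vartheta_j\sqrt{\kappa_j}>0$. It follows that $\Sigma_{X*}^{1/2}\hat{\mathcal U}$ contains vectors

$$\bigl((1-cx_j^2)^{1/2}\Lambda^{-1}t_j,\ \sqrt c\,\xi_j\bigr)+o(1),\qquad j\text{ active}.$$

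Projecting $[b_n^{\mathsf T},0]^{\mathsf T}$ onto these is a ridge regression with penalty $c$. Its limiting residual matrix is

$$c\,\Gamma^{\mathsf T}(c\Lambda^2+J)^{-1}\Gamma,\qquad J=\sum_{j\text{ active}}(t_jt_j^{\mathsf T}-c\,t_j't_j'^{\mathsf T}).\tag{17}$$

Since the $e_i$ form an orthonormal basis, the same sum over all indices does not depend on the system:

$$\sum_{i=1}^m(t_it_i^{\mathsf T}-c\,t_i't_i'^{\mathsf T})=(I-\Lambda)^2-c\Lambda^2+(1-c)\Gamma\Gamma^{\mathsf T}.$$

An inactive term equals $\{(1-\nu_i)^2-c\nu_i^2\}u_iu_i^{\mathsf T}$, which is negative semi-definite by Lemma A.3. Hence
$$c\Lambda^2+J\succeq(I-\Lambda)^2+(1-c)\Gamma\Gamma^{\mathsf T}.$$
Insert this in (17) and use $P=\Gamma^{\mathsf T}(I-\Lambda)^{-2}\Gamma$ to obtain the bound. $\square$

*Proof of Proposition 2.8.* Let $T_*=I-\Gamma^{\mathsf T}(I-\Lambda)^{-1}\Gamma$. Then $I-N(T_*)$ is positive semi-definite of rank $k$, with kernel
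$$\mathcal Z=\{(y,-(I-\Lambda)^{-1}\Gamma y):y\in\mathbb R^r\}.$$
So $\min F\le2kh(1+\sqrt c)\to0$. For small $c$ we have $\psi\ge0$, and hence minimizers have $\nu_i\to1$ for $i>k$.

In any limit system, (3) shows that $e_{k+1},\dots,e_m$ span $\mathcal Z$. No non-zero vector $(y,0)$ is orthogonal to $\mathcal Z$, so the limit system is finite. Its matrix is the identity on $\mathcal Z$, which forces $T=T_*$.

For small $c$, the first $k$ indices are therefore active with bounded $x_i$, both at the minimizer and at $T_*$. Each contributes $2h(1+\sqrt c)+O(c^2)$ to $F$. Comparing the two values gives $\sum_{i>k}\varphi(\nu_i)=O(c^2)$.

Thus $\alpha_i=1+O(c)$ for all $i$, and $v_i=c+O(c^2)$ for $i\le k$. It follows that $B=O(c)$ and $V=c\sum_{i\le k}y_iy_i^{\mathsf T}+O(c^2)$. The upper left block of the projection onto $\mathcal Z$ is $(I+P)^{-1}$, so the last sum tends to $P(I+P)^{-1}$. $\square$

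Exact equality with OLS comes from a finite-sample criterion. Write $S_Y$, $S_X$, and $\hat\Sigma_Y$ for diagonal blocks of $S$ and $\hat\Sigma_Z$.

**Lemma A.4.** *If $S\succ0$ and $\hat\Sigma_Y-S_Y$ is non-singular, then $\operatorname{rank}\hat D\le k-r$ and $\hat\beta=\hat\beta_{\rm OLS}$.*

*Proof.* Put $W=\hat\tau(I+\hat D)$ and $W_0=\hat U^{\mathsf T}S_X\hat U$. At the optimum, $\hat\gamma$ and $\hat\Sigma$ come from the least squares regression of $Y$ on $X\hat U$. Hence
$$\hat\Sigma_Y-S_Y=\hat\gamma^{\mathsf T}(W-W_0)\hat\gamma,$$
so $W-W_0$ has rank at least $r$.

Write $W=\hat\tau I+LL^{\mathsf T}$ with $L$ square. Stationarity of $\log|W|+\operatorname{tr}(W^{-1}W_0)$ in $L$ gives $(W-W_0)W^{-1}L=0$. Thus $\operatorname{rank}\hat D\le k-r$. The $r$ unused columns of $U$ can then be chosen so that $(\hat\beta_{\rm OLS},\hat\Sigma,\hat\Sigma_X)$ satisfies (1). This point has strictly larger likelihood unless $\hat\beta=\hat\beta_{\rm OLS}$. $\square$

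*Proof of Theorem 2.9.* For part 1, the $\nu_i$ consist of the diagonal entries of $\Lambda$ and $r$ free values in $[-\infty,\infty)$. Since $\varphi-\psi$ is non-negative and non-increasing,

$$F=\min_{\#\mathcal I\le k}\Bigl\{\sum_{i\in\mathcal I}\psi(\nu_i)+\sum_{i\notin\mathcal I}\varphi(\nu_i)\Bigr\}.$$

At a minimizer, each free value therefore minimizes $\psi$ or $\varphi$, and so equals $-\infty$ or $1$.

Suppose $q$ of them equal $-\infty$, and let $k_\infty$ be the number of infinite $d_j$. Then $F$ is finite exactly when $k-q\ge k_\infty$. In that case (6) gives

$$F-kh(\lambda_+)=\text{constant}+q\log(1-c)-\sum_{k_\infty<j\le k-q}h(\lambda_j),\tag{18}$$

where the constant depends on neither $k$ nor $q$. Raising $q$ by one changes (18) by $\log(1-c)+h(\lambda_{k-q})$, which is non-decreasing in $q$. So the stated $q$ is the unique optimum.

At $\nu=-\infty$ we have $\alpha=1/(1-c)$ and $v=c/(1-c)^3$. With $\Pi$ as in Lemma A.1, of rank $q$, this gives
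$$A=I-\Pi+\frac{\Pi}{1-c},\qquad B=0,\qquad V=\frac{c}{1-c}\Pi.$$

Now let $q=r$. The matrix in (5) is block diagonal, with one $2\times2$ block on the span of $(e_j,0)$ and $(0,\xi_j)$ for each active $j$. The upper left entry of the inverse of this block is $1+c^2/(1-c)$ when $\nu_j=-\infty$, and $1$ when $\nu_j=0$. We have $Y=M[I,b_n^{\mathsf T}]^{\mathsf T}$, and the columns of $b$ lie in $\ker\Lambda$. Hence $\hat\Sigma_Y-S_Y\to c^2(1-c)^{-1}I$, and Lemma A.4 applies.

For part 2, constants depend only on $(b,\Lambda)$ and $c$ is close to one. The system with $\nu_r=-\infty$ has $F\le r\psi(-\infty)+C$. In any system, interlacing gives $\nu_i\ge1/(1+d_1)$ for $i>r$, so those terms of $F$ are non-negative. Each other term is at least $\psi(-\infty)$. Thus a minimizer has
$$\psi(\nu_i)\le\psi(-\infty)+C<0,\qquad i\le r.$$
This implies $\nu_i<0$ and $1+cx_i\le C(1-c)$, and hence $1/(1-\nu_i)=1+x_i\le C(1-c)$.

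It follows that $v_i\ge C^{-1}(1-c)^{-3}$ for $i\le r$ and that $\alpha_i\le C/(1-c)$ for all $i$. By (3), $\sum_{i\le r}y_iy_i^{\mathsf T}\to I$ as $c\to1$. Therefore $V\succeq C^{-1}(1-c)^{-1}I$, and so $V\succ I+b^{\mathsf T}b$ once $c$ exceeds some $c_0$. Since $\hat\Sigma_Y\succeq\hat\tau\hat\beta^{\mathsf T}\hat\beta$ and $S_Y\to I+b^{\mathsf T}b$, Theorem 2.2 gives $\hat\Sigma_Y\succ S_Y$ with probability tending to one. Apply Lemma A.4.

For part 3, the hypothesis implies $\psi(-\infty)>0$, so all terms of $F$ are non-negative. A system with an active index has $F\ge\min\{\psi(-\infty),\psi(\nu_-)\}$, which is the right side of the hypothesis. At $T=I+b^{\mathsf T}b+b^{\mathsf T}\Lambda b$, on the other hand,

$$F\le\log|N(T)|+\operatorname{tr}N(T)^{-1}-m=\sum_jh(1+d_j)+\log|I+b^{\mathsf T}b|.$$

So minimizers have no active index. Then $V=0$ and $\sum_i\alpha_ie_ie_i^{\mathsf T}=N(T)^{-1}$ at the minimizing $T$, which gives $B=-\Lambda^{-1}\Gamma=-b$. This is the claim. $\square$

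*Proof of Proposition 2.11.* Let $S_{Y\mid U}$ be the residual covariance from regressing $Y$ on $XU$. The envelope estimator is that regression at the semi-orthogonal $U\in\mathbb R^{p\times k}$ minimizing

$$\log|S_{Y\mid U}|+\log\bigl(|U^{\mathsf T}S_XU|\,|U^{\mathsf T}S_X^{-1}U|\bigr)$$

(Cook et al., 2013). The second term is non-negative.

Let $U_0$ hold the $k-1\ge k_*$ leading eigenvectors of $S_X$. The other eigenvalues lie in a fixed interval $[1/C,C]$, by interlacing and boundedness of $\tilde S^{-1}$. Since $\beta_*^{\mathsf T}\beta_*=b_n^{\mathsf T}\Lambda_nb_n\to0$, we have $S_{Y\mid U_0}\preceq I+o(1)$. Using all predictors gives $(1-c)I+o(1)$.

Divide $[1/C,C]$ into $l$ equal parts and group the remaining eigenvectors accordingly. Principal component scores are orthogonal, so adding one of the groups lowers the first response's residual variance to at most $1-c/l+o(1)$. A single unit vector $u$ in that group's span achieves the same reduction.

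At $U=[U_0,u]$, the first term of the objective is at most $-c/l+o(1)$ by Hadamard's inequality. The second is at most $C/l^2$ by Kantorovich's inequality. For large fixed $l$, the log-determinant of the fitted residual covariance is thus negative and bounded away from zero. But that covariance is $[I,-\delta^{\mathsf T}]\tilde S[I,-\delta^{\mathsf T}]^{\mathsf T}$, where $\delta$ is the envelope estimator's error, and it would tend to $I$ if $\delta\to0$. $\square$

*Proof of Proposition 3.1.* If $d_1<\infty$, Theorem 2.2 gives $\min\mathcal D_n-a_n=O_P(1)$ for every $k$, while the BIC penalty per component diverges. This proves part 1.

For part 2, add $2ck$ to (18) and put $l=k-q$. Up to a constant, the result is
$$q\{2c+\log(1-c)\}+\sum_{k_\infty<j\le l}\{2c-h(\lambda_j)\},$$
to be minimized over $0\le q\le r$ and $l\ge k_\infty$. Since $h(\lambda_+)<2c$, the unique minimizer is $q=r\mathbf 1(c>c_3)$ and $l=\#\{j:h(\lambda_j)>2c\}\le k_*$. The remaining claims follow from part 1 of Theorem 2.9. $\square$
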